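# Sharp Comparison Bounds for Thresholding of Weighted χ²

Claude

*Autonomous unpublished manuscript*

*Abstract:* Johnstone (2001a) bounded the mean $q$th power error of a threshold estimate of a weighted quadratic functional by an absolute constant times the error in the unweighted problem. We show that the best absolute constant is 2, and find the best constant for each $q\ge1$. For mean squared error it is $\pi/(\pi-1)$. The same constants remain valid when the dimension of the unweighted problem is reduced to the effective rank of the weights, so the weights need not be balanced, or even finite in number. Estimation of integrated squared antiderivatives in white noise serves as an illustration.

*Key words and phrases:* Effective rank, Ehrhard's inequality, martingale coupling, noncentral $\chi^2$, quadratic functional, sharp constant.

## 1. Introduction

Let $y_k\sim N(\theta_k,\epsilon^2)$, $k=1,\dots,d$, be independent, with $\epsilon$ known. Take weights $\alpha_k\ge0$ with $\bar\alpha=\max\alpha_k>0$. The functional $\rho_\alpha=\sum\alpha_k\theta_k^2$ has the unbiased estimate $R_\alpha=\sum\alpha_k(y_k^2-\epsilon^2)$ and the threshold estimate
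$$\hat\rho(R_\alpha;t)=(R_\alpha-t\epsilon^2)_+ .$$
Write $\rho$ and $R$ when all weights equal 1. For $\min\alpha_k=1$, Johnstone (2001a, Theorem 2.1) proved that
$$E|\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha|^q\le\gamma\,\bar\alpha^q\,E|\hat\rho(R;t)-\rho|^q,\qquad q>0, \tag{1.1}$$
with an absolute constant $\gamma$. Risk bounds for a single noncentral $\chi^2$ variable therefore transfer to weighted sums.

In that proof $\gamma^{-1}$ is a lower bound for the probability that a weighted noncentral $\chi^2$ variable falls on a given side of its mean, and the value obtained is $\gamma=180$. The fourth moment inequality of He, Luo, Nie and Zhang (2008) lowers this to $15/(2\sqrt3-3)\doteq32.3$. No bound on that probability can take the argument below $1/P(\chi_1^2\ge1)\doteq3.15$. For *central* forms, exact comparisons of distribution functions are known on parts of the line. See Székely and Bakirov (2003) and, for bounded effective rank, Hallman (2024). Inequality (1.1), however, involves arbitrary $\theta$ and the whole distribution.

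This note determines the best constant in (1.1). It is 2 if one constant must serve for all $q$, and it is given by a one-dimensional Gaussian minimization for each fixed $q\ge1$. We prove a stronger inequality with these same constants. The $d$ degrees of freedom on the right may be reduced to any integer $n\ge2$ that is at least the effective rank $\sum\alpha_k/\bar\alpha$, and the signal $\rho$ may be reduced to $\rho_\alpha/\bar\alpha$.

The proof couples the weighted and unweighted statistics as two steps of a martingale. It uses a time change of the kind found in Hajek's (1985) comparison of diffusions. The increment is conditionally a convex function of a Gaussian vector, and we control it by Ehrhard's inequality, following Kwapień (1994) and Paouris and Valettas (2018). For $q<1$ we also pass from convex order to a comparison of tails. That idea is taken from Pinelis (1998) and Bentkus (2004), where log-concave tails lead to the constant $e$.

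Section 2 proves the comparison bound and its sharpness. Section 3 deduces explicit bounds on mean squared error (MSE). Section 4 treats a functional with infinitely many unbalanced weights.

## 2. Sharp Comparison Bound

Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$ and tail $\tilde\Phi=1-\Phi$. For $W_n\sim\chi^2_n(\xi)$, define
$$r_q(\xi,t;n)=E|(W_n-n-t)_+-\xi|^q .$$
The constants in our bound are
$$\gamma_q=\Big(\inf_{\sigma>0}E|\sigma Z_+-1|^q\Big)^{-1}. \tag{2.1}$$
Letting $\sigma\to0$ shows that $\gamma_q\ge1$, and the event $Z\le0$ shows that $\gamma_q\le2$.

**Theorem 2.1.** *Let the integer $n\ge2$ and the real number $\xi$ satisfy*
$$n\ge\sum_k\alpha_k/\bar\alpha,\qquad \xi\ge\rho_\alpha/(\bar\alpha\epsilon^2). \tag{2.2}$$

(i) *For all $q>0$ and $t\in\mathbb R$,*
$$E|\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha|^q\le2\,(\bar\alpha\epsilon^2)^q\,r_q(\xi,t;n). \tag{2.3}$$

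(ii) *If $q\ge1$, the factor 2 in* (2.3) *may be replaced by $\gamma_q$.*

(iii) *For each $q>0$, any constant for which* (1.1) *holds for all $d,\alpha,\theta,\epsilon$ and $t>0$ is at least $\gamma_q$. Moreover, $\gamma_q\to2$ as $q\to\infty$.*

The choice $n=d$, $\xi=\rho/\epsilon^2$ turns (2.3) into (1.1), which for $d=1$ is an identity with $\gamma=1$. Thus the constants in (i) and (ii) are optimal in both inequalities. For $q=1$ and $q=2$, the infimum in (2.1) is attained at $\sigma=(2\log2)^{-1/2}$ and $\sigma=(2/\pi)^{1/2}$ respectively, so
$$\gamma_1=\frac1{2\Phi(\sqrt{2\log2})-1}\doteq1.314,\qquad\gamma_2=\frac{\pi}{\pi-1}\doteq1.467 .$$

To prove (i) and (ii), rescale and relabel so that $\epsilon=1$ and $\alpha_1=\bar\alpha=1$. By continuity in $\xi$, we may assume $\xi>0$. Put
$$\mu=\rho_\alpha,\qquad U=R_\alpha-\mu,\qquad V=W_n-n-\xi,\qquad L(v)=|\max(v-t,-\mu)|^q .$$
The left side of (2.3) is $EL(U)$. Since $\xi\ge\mu\ge0$,
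$$EL(V)\le E|\max(V-t,-\xi)|^q=r_q(\xi,t;n). \tag{2.4}$$
It is therefore enough to compare $EL(U)$ with $EL(V)$.

**Definition.** A variable $X$ is a *centered convex quadratic* if $EX=0$ and $X$ has the law of $f(\mathbf Z)$, where $\mathbf Z$ is a standard Gaussian vector and $f$ is a convex polynomial of degree at most two.

Both $U$ and $V$ are of this type. Ehrhard's (1983) inequality states that, for convex sets $A,B$ and $0<\lambda<1$,
$$\Phi^{-1}P\big(\mathbf Z\in\lambda A+(1-\lambda)B\big)\ge\lambda\,\Phi^{-1}P(\mathbf Z\in A)+(1-\lambda)\,\Phi^{-1}P(\mathbf Z\in B).$$
We use the following known consequence, essentially the argument of Kwapień (1994).

**Lemma 2.2.** *A nonzero centered convex quadratic $X$ has the law of $g(Z)$, where $g$ is convex and strictly increasing and $g(0)\le0$. In particular, $P(X\le0)\ge1/2$ and the distribution function of $X$ is log-concave. For every $z_0>0$,*
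$$g(z)\le g(z_0)\,z_+/z_0\quad(z\le z_0),\qquad g(z)\ge g(z_0)\,z/z_0\quad(z\ge z_0). \tag{2.5}$$

**Proof.** Ehrhard's inequality, applied to the sublevel sets of $f$, shows that $G(x)=\Phi^{-1}P(X\le x)$ is concave on $(\inf f,\infty)$. The variable $X$ has no atoms and is unbounded above. So $G$ is finite on this interval and increases from $-\infty$ to $\infty$, strictly by concavity. Take $g=G^{-1}$. Jensen's inequality gives $g(0)\le EX=0$. Consequently $g\le0$ on $(-\infty,0]$ and $g(z)/z$ is nondecreasing on $(0,\infty)$, which is (2.5). Finally, $\log\Phi(G)$ is concave because $\log\Phi$ is concave and increasing. ∎

The function $L$ is not convex when $\mu>0$, so adding centered noise can reduce its expectation. The next result limits the reduction.

**Proposition 2.3.** *If $q\ge1$ and $X$ is a centered convex quadratic, then*
$$L(u)\le\gamma_q\,EL(u+X),\qquad u\in\mathbb R .$$

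**Proof.** We may assume that $X$ is nonzero. If $u\ge t$, Jensen's inequality gives
$$EL(u+X)\ge E(u-t+X)_+^q\ge(u-t)^q=L(u).$$

If $u<t$, set $b=t-u$ and $m=\min(b,\mu)$, so that $L(u)=m^q$. With $g$ as in Lemma 2.2, choose $z_0>0$ such that $g(z_0)=b$. For $z\le z_0$, (2.5) gives
$$|\max(g(z)-b,-\mu)|=\min(b-g(z),\mu)\ge m\,(1-z_+/z_0).$$
For $z\ge z_0$, it gives $g(z)-b\ge m\,(z/z_0-1)$. Hence
$$EL(u+X)\ge m^q\,E|Z_+/z_0-1|^q\ge L(u)/\gamma_q .\qquad∎$$

Parts (i) and (ii) now follow from two facts about $U$ and $V$.

**Proposition 2.4.** *The variables $U$ and $V$ can be constructed on one probability space, with a $\sigma$-field $\mathcal F$, so that $U$ is $\mathcal F$-measurable and, conditionally on $\mathcal F$, the difference $V-U$ is a centered convex quadratic.*

**Proposition 2.5.** *For all $s\in\mathbb R$,*
$$P(U\le s)\le2P(V\le s),\qquad P(U>s)\le2P(V>s). \tag{2.6}$$

Indeed, applying Proposition 2.3 conditionally on $\mathcal F$ gives $L(U)\le\gamma_qE[L(V)\mid\mathcal F]$. Taking expectations and using (2.4) proves (ii). For (i), as in Johnstone (2001a, Proposition 2.2), write
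$$EL(U)=q\int_0^\infty w^{q-1}P(U>t+w)\,dw+q\int_0^\mu w^{q-1}P(U\le t-w)\,dw .$$
The same formula holds for $V$, so (2.6) gives $EL(U)\le2EL(V)$.

The next three subsections prove Propositions 2.4 and 2.5 and part (iii).

### 2.1. Martingale coupling

We view the weighted statistic as a squared Bessel process of dimension $n$, less its drift, run on a slow clock. The unweighted statistic is obtained by running the process for the remaining time.

**Proof of Proposition 2.4.** Let $B$ be Brownian motion in $\mathbb R^d$ started at $\theta$, and set
$$M_s=\xi+\sum_k\alpha_k\big(B_k(s)^2-\theta_k^2-s\big),\qquad A_s=\sum_k\alpha_k^2B_k(s)^2 .$$
Then $M$ is a square integrable martingale with $d\langle M\rangle_s=4A_s\,ds$, and we may take $U=M_1-\xi$. By (2.2) and $0\le\alpha_k\le1$,
$$M_s+ns=(\xi-\mu)+\Big(n-\sum_k\alpha_k\Big)s+\sum_k\alpha_kB_k(s)^2\ \ge\ A_s . \tag{2.7}$$

1°. *The clock.* For each path, solve
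$$\frac{dT_s}{ds}=\frac{A_s}{Y_s},\qquad Y_s=M_s+nT_s,\qquad T_0=0 . \tag{2.8}$$
Here $Y_0=\xi>0$. In the region $Y>0$, the right side is continuous and locally Lipschitz in $T$. There is thus a unique maximal solution with $Y>0$, on an interval $[0,\zeta)$, and it is adapted and nondecreasing. Whenever $T_s\ge s$, (2.7) gives $dT_s/ds\le1$. Hence $T_s\le s$ throughout. If $\zeta<\infty$, then $T_s$ converges as $s\uparrow\zeta$, and maximality forces $Y_s\to0$.

2°. *The clock is defined up to time 1.* For $j>\max(1,1/\xi)$, let $\zeta_j$ be the first time that $Y=1/j$. On $[0,1\wedge\zeta_j]$, Itô's formula gives
$$d\log Y_s=Y_s^{-1}dM_s+(n-2)A_sY_s^{-2}\,ds .$$
The drift is nonnegative, and the stochastic integral is a martingale since $Y^{-1}\le j$. Also $EY_{1\wedge\zeta_j}\le\xi+n$. Therefore
$$\log\xi\le E\log Y_{1\wedge\zeta_j}\le-P(\zeta_j\le1)\log j+\xi+n .$$
It follows that $P(\zeta\le1)\le P(\zeta_j\le1)\to0$ as $j\to\infty$.

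3°. *The remaining time.* Let $\mathcal F$ be generated by $B$ on $[0,1]$, and let $h=1-T_1\in[0,1]$. Take $\mathbf Z\sim N(0,I_n)$ independent of $\mathcal F$. With $e_1$ the first coordinate vector, put
$$W=\big|\sqrt{Y_1}\,e_1+\sqrt h\,\mathbf Z\big|^2 .$$
To identify the law of $W$, fix $\lambda\ge0$ and define, for $0\le u\le1$ and $x\ge0$,
$$\Lambda(u,x)=D^{-n/2}e^{-\lambda x/D},\qquad D=1+2\lambda(1-u).$$
Then $E[e^{-\lambda W}\mid\mathcal F]=\Lambda(T_1,Y_1)$. Differentiation shows that $\Lambda_u+n\Lambda_x+2x\Lambda_{xx}=0$. By (2.8), $dY=dM+n\,dT$ and $d\langle Y\rangle=4Y\,dT$. Itô's formula now shows that $\Lambda(T_s,Y_s)$, $0\le s\le1$, is a local martingale. It is bounded, so
$$Ee^{-\lambda W}=\Lambda(0,\xi),$$
which is the Laplace transform of $\chi_n^2(\xi)$.

We may thus take $V=W-n-\xi$. Since $U=Y_1-nT_1-\xi$,
$$V-U=2\sqrt{hY_1}\,Z_1+h\,(|\mathbf Z|^2-n).$$
Given $\mathcal F$, this is a centered convex quadratic. ∎

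### 2.2. Tail domination

For $n\ge2$ the density of $\chi_n^2(\xi)$ is log-concave, and hence so is its survival function (Karlin (1968), Finner and Roters (1997)). Thus
$$H(v)=-\log P(V>v)$$
is convex on $\mathbb R$. The variable $H(V)$ is standard exponential, so Jensen's inequality gives $H(0)\le1$. We need two further inequalities, both proved in the appendix:
$$H(-1)\le\log2, \tag{2.9}$$
$$\Big(1-\frac{z\tilde\Phi(z)}{\phi(z)}\Big)\log\frac1{\tilde\Phi(z)}\ge1-\log2,\qquad z>0 . \tag{2.10}$$

**Proof of Proposition 2.5.** Use the coupling of Proposition 2.4. Lemma 2.2 gives $P(V\le U\mid\mathcal F)\ge1/2$, and the first inequality in (2.6) follows. The second holds for $s\le-1$ by (2.9). Two ranges remain.

1°. *The range $s\ge0$.* Put $p=P(U>s)\in(0,1/2]$, $\ell=\log(1/p)$ and $x=H(s)$. We must show that $x\le\ell+\log2$. Since $\ell+\log2\ge\log4>1$, we may assume $x>1$.

Let $\lambda$ be a subgradient of $H$ at $s$. It is positive because $H(s)>0=H(-n-\xi)$. By convexity,
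$$V\le s+(H(V)-x)/\lambda . \tag{2.11}$$
Taking expectations gives $\lambda s\ge x-1>0$, and in particular $s>0$. Write $U\sim g(Z)$ as in Lemma 2.2. Then $s=g(z)$ for some $z>0$, and $p=\tilde\Phi(z)$. By (2.5),
$$E[U;U>s]\ge\frac sz\,\phi(z)=ps\kappa,\qquad\text{where }\ \kappa=\frac{\phi(z)}{z\tilde\Phi(z)}>1 .$$
In the other direction, $E[H(V);U>s]\le p\ell+E(H(V)-\ell)_+=p(\ell+1)$. The martingale property and (2.11) then give
$$E[U;U>s]=E[V;U>s]\le ps+p(\ell+1-x)/\lambda .$$
Combining these bounds,
$$(x-1)(\kappa-1)\le\lambda s(\kappa-1)\le\ell-(x-1).$$
So $x\le1+\ell/\kappa$, which is at most $\ell+\log2$ by (2.10).

2°. *The range $-1<s<0$.* Put $u=1+s$. Convexity, (2.9) and $H(0)\le1$ give $H(s)\le\log2+(1-\log2)u$. Hence
$$2P(V>s)\ge e^{-(1-\log2)u}\ge1-0.31u .$$
It suffices to prove that $F(u):=P(U\le u-1)\ge0.31u$ for $0<u<1$.

Since $\alpha_1=1$, we have $U=(y_1^2-\theta_1^2-1)+U'$, where $U'$ is independent of $y_1$ and $P(U'\le0)\ge1/2$. The event $y_1^2\le\theta_1^2+u$ says that $y_1-\theta_1$ lies in an interval containing 0 and of length at least $2\sqrt u$. Because $\Phi-1/2$ is subadditive on $[0,\infty)$,
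$$F(u)\ge\tfrac12\big\{\Phi(2\sqrt u)-\tfrac12\big\}.$$
The right side is concave, vanishes at 0, and exceeds $0.21$ at $u=1/2$. Thus $F(u)\ge0.42u$ for $u\le1/2$. For $1/2\le u\le1$, log-concavity of $F$ and $F(1)\ge1/2$ give
$$F(u)\ge0.21^{\,2-2u}\,0.5^{\,2u-1}\ge0.21\cdot2^{2u-1}\ge0.21\,(u+\tfrac12)\ge0.315u .\qquad∎$$

### 2.3. Optimality of the constants

**Proof of Theorem 2.1(iii).** Fix $q,\sigma>0$, let $m=\sqrt{2d}/\sigma$, and take
$$\epsilon=1,\qquad\alpha=(d,1,\dots,1),\qquad\theta=(\sqrt m,0,\dots,0),\qquad t=m .$$
Then $\bar\alpha=d$, $\rho=m$ and $\rho_\alpha=dm$. With $U=R_\alpha/d-m$ and $V=R-m$, inequality (1.1) becomes
$$E|U_+/m-1|^q\le\gamma\,E|V_+/m-1|^q .$$
Let $d\to\infty$. Since $\operatorname{Var}U\le4m+4$, we have $U/m\to0$ in probability. By the central limit theorem, $V/m\to\sigma Z$ in distribution. Both $U/m$ and $V/m$ are Gaussian polynomials of degree two with bounded second moments, so their moments of each order are bounded. We may therefore pass to the limit, and obtain $1\le\gamma E|\sigma Z_+-1|^q$. As $\sigma$ is arbitrary, $\gamma\ge\gamma_q$.

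For the last assertion, take $\sigma=q^{-3/4}$ with $q\ge1$. Using $E|Z|^q\le q^{q/2}$,
$$\tfrac12\le\gamma_q^{-1}\le E(1-\sigma Z_+)_+^q+\sigma^qE|Z|^q\le Ee^{-q^{1/4}Z_+}+q^{-q/4}\longrightarrow\tfrac12 .\qquad∎$$

## 3. Consequences for MSE

Let $\tilde F_n(w)=P(\chi_n^2\ge w)$, and set
$$\eta_1=2\tilde F_{n+2}(n+t),\qquad\eta_2=\eta_1+t/n,\qquad b_n(t)=\eta_1+8\Big(\frac{t+n}{t+2}\Big)^2\tilde F_n(n+t).$$
The following bounds for equal weights are due to Johnstone (2001b). They are restated in Johnstone (2001a, Proposition 3.1).

**Proposition 3.1.** *For $n\ge2$, $\xi\ge0$ and $t\ge2$,*
$$r_2(\xi,t;n)\le\min\big\{b_n(t)+(1+\eta_2)\xi^2,\ \ 2n+t^2+4\xi\big\}.$$

**Corollary 3.2.** *Let $\tau=\bar\alpha\epsilon^2$, and let $n\ge\max(2,\sum\alpha_k/\bar\alpha)$ be an integer. For $t\ge2$,*
$$E[\hat\rho(R_\alpha;\bar\alpha t)-\rho_\alpha]^2\le\frac{\pi}{\pi-1}\min\big\{b_n(t)\tau^2+(1+\eta_2)\rho_\alpha^2,\ \ (2n+t^2)\tau^2+4\tau\rho_\alpha\big\}. \tag{3.1}$$

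**Proof.** Apply Theorem 2.1(ii) with $q=2$ and $\xi=\rho_\alpha/\tau$, and then Proposition 3.1. ∎

In the corresponding bound of Johnstone (2001a, Corollary 3.3), the term $\rho_\alpha^2$ carries the square of the imbalance $\max\alpha_k/\min\alpha_k$. That factor is absent from (3.1), and the threshold can be calibrated to $n$ rather than to $d$.

## 4. Illustration: Estimation of $\int(D^{-l}f)^2$

Suppose that $f\in L_2[0,1]$ is observed in Gaussian white noise of level $\epsilon$. For an integer $l\ge1$, let $D^{-l}f$ be the periodic, mean zero, $l$-fold antiderivative of $f-\int f$, and let $Qf=\int_0^1(D^{-l}f)^2$. For $l=1$ this is the discrepancy underlying Watson's (1961) goodness-of-fit test.

Let $\theta_{2k-1}$ and $\theta_{2k}$ be the coefficients of $f$ on $\sqrt2\sin2\pi kx$ and $\sqrt2\cos2\pi kx$. The observed coefficients $y_k$ are independent $N(\theta_k,\epsilon^2)$ variables, and
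$$Qf=\sum_{k\ge1}\alpha_k\theta_k^2,\qquad\alpha_{2k-1}=\alpha_{2k}=(2\pi k)^{-2l}.$$
Both the dimension and the imbalance are infinite, so (1.1) does not apply to the whole sum. Put $\tau=(2\pi)^{-2l}\epsilon^2$, and use a single threshold:
$$\hat Q_t=\Big(\sum_{k\ge1}\alpha_k(y_k^2-\epsilon^2)-t\tau\Big)_+ .$$

**Theorem 4.1.** *For all $f\in L_2[0,1]$, $l\ge1$, $q\ge1$ and $t\in\mathbb R$,*
$$E|\hat Q_t-Qf|^q\le\gamma_q\,\tau^q\,r_q(Qf/\tau,\,t;\,4).$$
*In particular, for $t\ge2$ the MSE of $\hat Q_t$ is at most the right side of* (3.1)*, with $n=4$ and $\rho_\alpha=Qf$.*

**Proof.** The effective rank is $2\sum_{k\ge1}k^{-2l}\le\pi^2/3<4$. Theorem 2.1 therefore applies to every finite truncation of the series, with $n=4$ and $\xi=Qf/\tau$. The series converges almost surely, since $E\sum\alpha_ky_k^2<\infty$. Fatou's lemma gives the first claim, and Proposition 3.1 the second. ∎

**Remarks.** 1. Proposition 2.5 covers other rules and losses. In the normalization of Section 2, take $\xi=\mu$. Let $\delta$ be any nondecreasing function, such as a hard threshold rule. Let $w\ge0$ be nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. Then
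$$Ew(\delta(R_\alpha)-\mu)\le2\,Ew(\delta(W_n-n)-\mu),$$
because each superlevel set of $v\mapsto w(\delta(v+\mu)-\mu)$ is the complement of an interval.

2. Diagonalization extends Theorem 2.1 to estimation of $m^TAm$ from $x\sim N(m,\Sigma)$, for $\Sigma$ positive definite and $A\ne0$ positive semidefinite. The largest eigenvalue of $A\Sigma$ takes the place of $\bar\alpha\epsilon^2$, and its trace takes the place of $\epsilon^2\sum\alpha_k$.

3. We have not determined the best constant for an individual $q<1$. By Theorem 2.1 it lies between $\gamma_q$ and 2.

## Appendix

**Proof of (2.9).** The claim is that the median of $\chi_n^2(\xi)$ is at least $n+\xi-1$. Bounds of this kind go back to Sen (1989) and Robert (1990), and we include a short proof. The density of $W_n$ is
$$f_n(x)=\tfrac12e^{-(x+\xi)/2}(x/\xi)^{(n-2)/4}I_{n/2-1}(\sqrt{\xi x}).$$
Its Poisson mixture representation gives $\partial_\xi P(W_n>x)=f_{n+2}(x)$. Amos (1974) showed that
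$$\frac{I_{\nu+1}(w)}{I_\nu(w)}\le\frac{w}{\nu+\frac12+\sqrt{w^2+(\nu+\frac12)^2}},\qquad\nu\ge0,\ w>0 .$$
Take $x=n+\xi-1$, $\nu=n/2-1$ and $w=\sqrt{\xi x}$. The denominator on the right then equals $x$, so $f_{n+2}(x)\le f_n(x)$. Therefore
$$\frac d{d\xi}P(W_n>n+\xi-1)=f_{n+2}(x)-f_n(x)\le0 .$$
As $\xi\to\infty$, $V/(2\sqrt\xi)\to Z$ in distribution, so this probability tends to $1/2$. It is thus always at least $1/2$. ∎

**Proof of (2.10).** Write $\ell(z)=-\log\tilde\Phi(z)$ and
$$m(z)=\frac{\tilde\Phi(z)}{\phi(z)}=\int_0^\infty e^{-zw-w^2/2}\,dw\le\min\big(\sqrt{\pi/2},\,1/z\big).$$
For $z\le0.4$, we get $(1-zm(z))\,\ell(z)\ge0.49\log2>0.33$.

For $z\ge0.4$, use
$$0\le E(Z-z)_+^3=(z^2+2)\phi(z)-(z^3+3z)\tilde\Phi(z),$$
which gives $1-zm(z)\ge1/(z^2+3)$. The function $\ell(z)-z^2/2$ has derivative $1/m(z)-z\ge0$. It exceeds $0.98$ at $z=0.4$, since $\tilde\Phi(0.4)<0.345$. Hence
$$(1-zm(z))\,\ell(z)\ge\frac{0.98+z^2/2}{z^2+3}>0.32 .$$
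Both bounds exceed $1-\log2\doteq0.307$. ∎
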